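\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ep}{\epsilon}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\sH}{\mathsf H}
\newcommand{\sP}{\mathsf P}
\newcommand{\sE}{\mathsf E}

\title{Periodic network SDEs with unknown one-variable functions:\\ inference from $O(\log p)$ short runs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networks of $p$ diffusions on the circle with noise level $\ep$. Each drift is a known, possibly nonlinear, function of the state, of unknown coefficients and of unknown $C^s$ functions of one variable, $s\ge3$. Each node uses boundedly many terms from a known list, and the graph is unknown. We assume that the full vector field determines the unknowns stably in $L^2$, and we impose an explicit non-degeneracy condition. In models of Kuramoto--Daido type, both conditions hold for every network if the runs receive observed random constant inputs of any fixed positive amplitude.

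Under these conditions, $C\log p$ independent runs from well-spread initial values, on any fixed time interval, determine all the unknowns stably with high probability. The number of runs does not depend on $\ep$, and recovery is exact at $\ep=0$. A minimum distance estimator attains the rate $\ep$ for the coefficients and the rate $\ep^{2s/(2s+1+4\delta)}$ for the functions, for any prescribed small $\delta>0$. It recovers the graph when all active terms exceed a multiple of $\ep$ in a negative Sobolev norm. In general the order $\log p$ cannot be lowered, and functions of two variables cannot be allowed.
\end{abstract}

\section{Introduction}

In many models of interacting units the architecture of the equations is known, but the functions that enter them are not \cite{Wood}. Networks of oscillators are a typical case. One wants to learn from data which units interact, and also their coupling functions, response curves and intrinsic dynamics \cite{Stan}.

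Iafrate, Yoshida and Iacus \cite{IYI} study network SDEs with diverging dimension, noise level $\ep\to0$, and drift
\[
\sum_j\theta^{ij}\psi^{ij}(x_i,x_j)+\ep^\alpha\sum_jV^{ij}(t,x_i,x_j),
\]
where the $\psi^{ij}$ are known and the $V^{ij}$ are a nuisance. They fit a deterministic model from which the nuisance is dropped. Their balance conditions give a rate $\ep^\gamma$ with $\gamma<(\alpha\wedge1)/4$, using more than $\ep^{-4\gamma}$ repeated runs. So the unknown functions must vanish in the limit, and the number of runs must diverge. We ask whether either requirement is needed.

The difficulty is that $n$ runs collapse onto $n$ curves as $\ep\to0$. Along a curve the unknown functions are seen only in combination, and they have infinitely many degrees of freedom with which to compensate for each other. The only randomness left is that of finitely many initial values.

Our main result, Theorem \ref{thm:id}, shows that this randomness suffices. We consider periodic drifts that depend in an arbitrary known smooth way on boundedly many unknown functions, each evaluated at an integer combination of the coordinates. We assume that the whole vector field determines the unknowns stably (Condition (L)), and that the true system satisfies a non-degeneracy condition (T). Then $C\log p$ independent runs from well-spread initial values also determine the unknowns stably, however short the fixed horizon is. The constants are uniform in the network. For models of Kuramoto--Daido type with random constant inputs, no parameter value is excluded.

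Three statistical consequences follow under the same conditions. The coefficients are estimated at the parametric rate $\ep$, uniformly over the nodes, in the presence of nuisance functions of order one. These functions are themselves estimated, with an exponent arbitrarily close to the one-dimensional minimax exponent. Finally, thresholding recovers the graph down to interactions of order $\ep$. Lower bounds show that neither the number $\log p$ of runs nor the restriction to functions of one variable can be improved in general.

For finitely many unknown parameters, results of this kind are known. Sontag \cite{Sontag} proved that $2r+1$ generic experiments reveal all that can be learned about $r$ parameters of an analytic system. Boull\'e et al.\ \cite{BHOT} give a zero--one law for a single experiment and a finite dictionary. Schaeffer, Tran and Ward \cite{STW} recover sparse quadratic systems from a number of short bursts logarithmic in the dimension. Theorem \ref{thm:id} is a quantitative counterpart for unknown functions. In that setting, small-noise theory estimates the drift along the limiting trajectory \cite{Kut}, and a general smooth vector field requires trajectories that fill the state space \cite{Scholl}. The selection theory for additive ODEs in \cite{CSW} assumes eigenvalue bounds for Gram matrices of growing size along the trajectory. Learning theory for interaction kernels \cite{LZTM} uses a population coercivity condition, like (L), and lets the number of runs diverge. The usual passage from population to sample, by matrix concentration \cite{CDL}, needs a number of runs that grows with the resolution.

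Our proof builds test functions in time that isolate one unknown function, and then removes their effect on the others. After a change of coordinates, every argument is somewhere the slowest one, so this effect moves to lower frequencies. One batch of runs then handles the frequencies of order $M$, except for a subspace of dimension $O(M^{1-\kappa})$. Each further batch scatters that subspace and gains a fixed power of $M$, and so finitely many batches are enough. The ingredients come from several places. The coordinates are found by the dual problem of optimal assignment, as in \cite{AHA}. Frequency lowering is the mechanism behind the spectral theory of expanding maps \cite{LY,BT}. The scattering bound is an averaging lemma of the kind in \cite{GLPS}, related to X-ray transforms along curves \cite{FSU}. The use of successive independent batches resembles the golfing scheme of \cite{Gross}.

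Our results do not contain those of \cite{IYI}, which allow non-periodic drifts, slowly growing degrees, dependent runs and a more general small nuisance. We make no claim about computation, and we leave open whether the loss $\delta$ in the exponent can be removed.

Section \ref{sec:model} describes the model. Section \ref{sec:gen} defines the estimator and bounds its error along the runs. Section \ref{sec:id} contains the identifiability theorem, the rates and the lower bounds. Section \ref{sec:graph} treats graph recovery, and Section \ref{sec:proofs} contains all proofs.

\section{Network SDE model}\label{sec:model}

Let $\T=\R/2\pi\Z$ carry the uniform probability, and let $\|\cdot\|_\alpha$ be the norm of the Sobolev space $H^\alpha(\T)$. For a family of functions we add the squared norms. Fix integers $k\ge1$, $s\ge3$ and numbers $B,R\ge1$, $T>0$, $\varsigma\in[0,1]$. For $p\ge2$ we observe $n$ runs
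\begin{equation}\label{eq:sde}
dX^{m,i}_t=\big(S^i(X^m_t,V^{*i})+\varsigma v^{m,i}\big)dt+\sigma^{m,i}(t)\,dw^{m,i}_t,\qquad X^m_0=x^m,
\end{equation}
with $t\in[0,T]$, $i\in[p]$ and $m\in[n]$. The $w^{m,i}$ are independent Wiener processes on a stochastic basis $(\Omega,\mathcal F,(\mathcal F_t),P)$. The $v^{m,i}$ are observed constant inputs. The case $\varsigma=0$, without inputs, is allowed.

Node $i$ has a known list $\mathcal R_i$ of at most $p^R$ candidate \emph{terms}. Term $r$ has a known \emph{link} $\ell_r\in\Z^p$ with $|\ell_r|_1\le R$. Two nonzero links in a list are either equal or linearly independent. The drift is
\begin{equation}\label{eq:drift}
S^i(x,V)=F^i\big(x,(V_r(\ell_r\cdot x))_{r\in\mathcal R_i}\big),\qquad x\in\T^p,
\end{equation}
where $F^i$ is known and the $V_r:\T\to\R$ are unknown. If $\ell_r=0$, then $V_r$ is required to be constant, and we call it a \emph{coefficient} $\theta_r$. Some terms with $\ell_r\neq0$ may be \emph{normalized}: the value of $\int V_r\varpi_r$ is prescribed, for a known $\varpi_r$ with $\|\varpi_r\|_0=1$ and $\|\varpi_r\|_{C^s}\le R$.

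Let $\Theta_i(k,B)$ be the set of $V$ that satisfy the normalizations, have at most $k$ nonzero components, and have $\|V_r\|_{W^{s,\infty}}\le B$ for all $r$. It is compact for uniform convergence.

\begin{example}[Kuramoto--Daido type]\label{ex:kd}
Take
\[
S^i=f^i(x_i)+\sum_{j\ne i}\big\{\theta^{ij}\psi^{ij}(x_i,x_j)+g^{ij}(x_j)+\Gamma^{ij}(x_j-x_i)\big\},
\]
with $g^{ij}$ and $\Gamma^{ij}$ of mean zero. The features $\psi^{ij}$ are known and bounded in $C^3$. To separate them from the other terms, we require that the part of their Fourier series on the modes with $\nu_1\nu_2(\nu_1+\nu_2)\ne0$ has $L^2$ norm bounded below. This is the model of \cite{IYI} with $\alpha=0$ and a nuisance made of one-variable functions.
\end{example}

\begin{example}[Winfree type]\label{ex:win}
Take $S^i=f^i(x_i)+h^i(x_i)\sum_{j\ne i}g^{ij}(x_j)$, with $\int g^{ij}=0$ and $\int h^i\varpi=1$. Both the response curves $h^i$ and the pulses $g^{ij}$ are unknown.
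\end{example}

\begin{example}[Saturating input]\label{ex:sat}
Take $S^i=f^i(x_i)+\tanh\big(\theta^i+\sum_{j\ne i}g^{ij}(x_j)\big)$, with all functions of mean zero.
\end{example}

The following assumptions are in force throughout.
\begin{enumerate}[label=(A\arabic*)]
\item $V^{*i}\in\Theta_i(k,B)$, and its components are $C^s$. For every set $\cJ$ of at most $2k$ terms, the restriction of $F^i(x,u)$ to $\{u_r=0\text{ for }r\notin\cJ\}$ depends on at most $R$ coordinates of $x$. It is $C^3$, and its derivatives of orders $0$ to $3$ are bounded by $R$ for $|u|_\infty\le2B$.
\item The $\sigma^{m,i}$ are progressively measurable and $|\sigma^{m,i}|\le\ep$, where $\ep\in[0,1]$.
\item The points $\xi^m=(x^m,v^m)\in\T^p\times[-1,1]^p$ are i.i.d.\ and $\mathcal F_0$-measurable. Given the other coordinates, each coordinate has a density between $1/R$ and $R$ with respect to the uniform probability.
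\end{enumerate}
Out-degrees are unrestricted. We fix $\delta\in(0,1/8]$ and put
\[
a'=\tfrac12+\delta,\qquad a=\tfrac12+2\delta .
\]
Constants, denoted $c,C,n_1,\dots$, depend only on $k,s,B,R,T,\delta$ and the function $\omega$ in Condition (T) below. They do not depend on $p$, $n$, $\ep$ or the network.

\section{Error bound for a minimum distance estimator}\label{sec:gen}

We measure residuals against test functions, in the spirit of \cite{BCA}. Let $e_\nu(t)=\sqrt{2/T}\sin(\nu\pi t/T)$. For a continuous path $Y$ put
\[
\|dY\|^2_{T,\alpha}=\sum_{\nu\ge1}\nu^{2\alpha}\Big(\int_0^Te_\nu\,dY\Big)^2,
\]
where the integrals are defined by parts. For a function $U$, write $\|U\|_{T,\alpha}=\|U\,dt\|_{T,\alpha}$. This is the $L^2$ norm for $\alpha=0$, and a norm on $H^1_0(0,T)$ equivalent to the usual one for $\alpha=1$.

The estimator $\widehat V^i$ is a measurable minimizer over $\Theta_i(k,B)$ of the continuous function
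\[
\mathcal H_i(V)^2=\frac1n\sum_{m=1}^n\big\|dX^{m,i}-(S^i(X^m,V)+\varsigma v^{m,i})dt\big\|^2_{T,-a'} .
\]
It uses neither $\ep$ nor the graph. Let $z^m$ solve \eqref{eq:sde} with $\sigma=0$. The \emph{identifiability gap} at $V$ is
\[
\mathfrak g_i(V)^2=\frac1n\sum_{m=1}^n\big\|S^i(z^m,V)-S^i(z^m,V^{*i})\big\|^2_{T,-a'} .
\]

\begin{theorem}\label{thm:gen}
Under (A1)--(A3), $P\big[\max_i\mathfrak g_i(\widehat V^i)>C\ep\big]\le2pe^{-n}$.
\end{theorem}
See Section \ref{pf:gen} for the proof. It remains to bound the gap from below.

\section{Identifiability and rates under finitely many repeated measurements}\label{sec:id}

\subsection{Conditions on the network}

Our first condition says that the parameter could be recovered if the drift were known everywhere. It plays the role of the covariance condition (L) of \cite{IYI}.
\begin{enumerate}[label=(L)]
\item $\|S^i(\cdot,V)-S^i(\cdot,V^{*i})\|_{L^2(\T^p)}\ge R^{-1}\|V-V^{*i}\|_0$ for all $i$ and all $V\in\Theta_i(2k,2B)$.
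\end{enumerate}

A condition on the motion is also needed: if $\ell\cdot x$ does not move, $n$ runs visit only $n$ of its values. Call $\cJ\subset\mathcal R_i$ \emph{admissible} if it contains the support of $V^{*i}$ and $|\cJ|\le2k$. The \emph{sensitivity} of term $r$ is
\[
\psi_r(x)=\partial_{u_r}F^i\big(x,(V^{*i}_{r'}(\ell_{r'}\cdot x))_{r'}\big).
\]
Let $\psi_\ell$ be the vector of the $\psi_r$ with $r\in\cJ$ and $\ell_r=\ell$. Write $S^*=(S^i(\cdot,V^{*i}))_i$. The \emph{speed} of a link at $\xi=(x,v)$ is $b_\ell(\xi)=\ell\cdot(S^*(x)+\varsigma v)$. The \emph{twist} $D_{\ell\ell'}(\xi)$ is the length of the component of
\[
b_\ell\nabla_\xi b_{\ell'}-b_{\ell'}\nabla_\xi b_\ell
\]
orthogonal to $(\ell,0)$ and $(\ell',0)$. It measures how much the ratio of two speeds can change while both arguments stay fixed. Let $\sP$ be the uniform law on $\T^p\times[-1,1]^p$, and $\sP^\ell_y$ the uniform law on $\{\ell\cdot x=y\}$.
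\begin{enumerate}[label=(T)]
\item There is a function $\omega$, with $\omega(\eta)\to0$ as $\eta\downarrow0$, such that the following holds for all $i$, admissible $\cJ$, nonzero links $\ell,\ell'$ of $\cJ$, $y\in\T$ and unit vectors $e$. Each of
\[
|b_{\ell'}|,\qquad|\psi_\ell\cdot e|,\qquad D_{\ell\ell'}\ \ (\text{if }\ell'\ne\ell)
\]
is at most $\eta$ with $\sP^\ell_y$-probability at most $\omega(\eta)$.
\end{enumerate}

\begin{lemma}\label{lem:ex}
The following statements hold with $R$ and $\omega$ independent of $p$.
\begin{enumerate}[label=(\roman*)]
\item For fixed $\varsigma>0$, every parameter in Examples \ref{ex:kd} and \ref{ex:sat} satisfies (L) and (T).
\item For fixed $\varsigma>0$, Example \ref{ex:win} satisfies (L) and (T) if, for each $i$, the function $h^{*i}$ and at least one $g^{*ij}$ belong to a fixed finite family of nonconstant analytic functions.
\item Let $\varsigma=0$ and $S^i=\theta^i+\sum_{j\ne i}\Gamma^{ij}(x_j-x_i)$, with $\Gamma^{ij}$ of mean zero. Then (L) and (T) hold for $\Gamma^{*ij}=K_{ij}\sin$, provided that the nonzero $|K_{ij}|$ are bounded below, each node has at least five parents, and two nodes have at most one parent in common.
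\end{enumerate}
\end{lemma}
This is checked in Section \ref{pf:ex}.

\subsection{Identification of the interactions}\label{sec:lin}

We first treat the linearized problem, assuming (A1)--(A3) and (T). Fix $i$ and an admissible $\cJ$, with distinct nonzero links $\ell_1,\dots,\ell_K$, and put $\ell_0=0$. We write $b_j$, $D_{jl}$, $\sP^j_y$, and $\psi_j\in\R^{q_j}$ for the objects attached to these links. Let $J$ be the set of coordinates of $\xi$ that enter the restriction of $F^i$ to $\cJ$, the links or their speeds. Then $|J|\le C$. For $g_0\in\R^{q_0}$ and $g_j:\T\to\R^{q_j}$, put $g=(g_0,\dots,g_K)$ and
\[
G_g(x)=\psi_0(x)\cdot g_0+\sum_{j=1}^K\psi_j(x)\cdot g_j(\ell_j\cdot x),\qquad
\cD_N(G)^2=\sum_{m\le N}\|G(z^m)\|^2_{T,-a'} .
\]
Here we regard $(\xi^m)$ as an infinite i.i.d.\ sequence.

The first lemma finds coordinates in which each link is the slowest somewhere on each of its level sets.

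\begin{lemma}\label{lem:slow}
There are constants $c>0$, $\lambda>1$ and smooth functions $w_j$ on $\T$, bounded by constants together with each derivative, with the following property. For all $j\in[K]$ and $y\in\T$ there are $q_j$ points $\xi$ with $\ell_j\cdot x=y$ at which
\begin{gather}
|v_r|\le1-c\ \text{ for the inputs in }J,\qquad |b_l|\ge c\ \ (l\in[K]),\qquad D_{jl}\ge c\ \ (l\ne j),\label{eq:good}\\
e^{w_l(\ell_l\cdot x)}|b_l|\ge\lambda^3e^{w_j(y)}|b_j|\quad(l\ne j).\label{eq:slow}
\end{gather}
The values of $\psi_j$ at these points have determinant at least $c$ in modulus.
\end{lemma}

The next lemma is the main step. It says that a perturbation which is nearly invisible on finitely many runs is close to a more regular one.

\begin{lemma}\label{lem:reg}
There is a constant $n_1$ such that, with probability at least $0.9$, for every continuous $g$ there is $g'$ with
\[
\|g-g'\|_{-a}\le C\,\cD_{n_1}(G_g),\qquad\|g'\|_{1/8}\le C\|g\|_{-a}.
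\]
\end{lemma}

\begin{lemma}\label{lem:lin}
Assume also (L). There is a constant $n_2$ such that, with probability at least $0.85$, we have $\|g\|_{-a}\le C\,\cD_{n_2}(G_g)$ for every continuous $g$ whose normalized components satisfy $\int g_r\varpi_r=0$.
\end{lemma}

These lemmas are proved in Sections \ref{pf:slow}--\ref{pf:lin}. They lead to the main result, proved in Section \ref{pf:id}.

\begin{theorem}\label{thm:id}
Assume (A1)--(A3), (L) and (T), and let $n\ge C\log p$. With probability at least $1-e^{-cn}$,
\begin{equation}\label{eq:main}
\|V-V^{*i}\|_{-a}\le C\,\mathfrak g_i(V)\qquad\text{for all }i\in[p]\text{ and all }V\in\Theta_i(k,B).
\end{equation}
On this event no other parameter produces the same $n$ noiseless runs.
\end{theorem}

Since $a-a'=\delta$, observing $n$ curves instead of the whole vector field costs only $\delta$ derivatives.

\subsection{Convergence rates and lower bounds}

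\begin{theorem}\label{thm:rate}
Assume (A1)--(A3), (L) and (T), and let $n\ge C\log p$. For each $\ep\in[0,1]$, with probability at least $1-e^{-cn}$,
\[
\max_i\|\widehat V^i-V^{*i}\|_{-a}\le C\ep,\qquad
\max_i\|\widehat V^i-V^{*i}\|_0\le C\ep^{2s/(2s+1+4\delta)} .
\]
In particular, all coefficients satisfy $|\widehat\theta_r-\theta^*_r|\le C\ep$.
\end{theorem}

The first bound also gives the rate $\ep$ for each fixed Fourier coefficient of each unknown function. The next theorem shows how far these results can be improved.

\begin{theorem}\label{thm:low}
Consider Example \ref{ex:kd} with $\varsigma>0$, uniform $\xi^m$ and $\sigma^{m,i}\equiv\ep\in(0,1]$. In (i)--(iii), for every estimator there is a parameter under which the stated error has probability at least $1/3$.
\begin{enumerate}[label=(\roman*)]
\item If $n\le c\log p$, the set of nonzero terms is misidentified, even when all of them are known to satisfy $\|V_r^{*i}\|_{-a}\ge c$.
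\item If $p\ge4$, then $\max_{i,j}|\widehat\theta^{ij}-\theta^{*ij}|\ge c\min\{1,\ep\sqrt{\log p/n}\}$.
\item $\|\widehat V^1-V^{*1}\|_0\ge c(\ep^2/n)^{s/(2s+1)}$.
\item Let $p=2$ and fix $n$. Test $S\equiv0$ against $S^1=W(x_1,x_2)$, $S^2=0$, where $W$ is unknown, $\|W\|_{C^s}\le B$ and $\sup|W|\ge cn^{-s}$. For any tests, the sum of the type I error and the worst type II error has lower limit at least $1/2$ as $\ep\to0$.
\end{enumerate}
\end{theorem}

Thus order $\log p$ runs are necessary, and for $n\asymp\log p$ the rate $\ep$ is optimal. The two theorems are proved in Sections \ref{pf:rate} and \ref{pf:low}.

\section{Graph recovery}\label{sec:graph}

The graph is encoded by the set of active terms $\mathcal E=\{(i,r):V^{*i}_r\ne0\}$. In the examples, $j$ is a parent of $i$ when a term with superscript $ij$ is active. For a threshold $t_\ep$ define
\[
\widehat{\mathcal E}=\{(i,r):\|\widehat V^i_r\|_{-a}>t_\ep\}.
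\]

\begin{theorem}\label{thm:graph}
Under the assumptions of Theorem \ref{thm:rate}, suppose that $t_\ep\ge C\ep$ and that $\|V^{*i}_r\|_{-a}>2t_\ep$ for all $(i,r)\in\mathcal E$. Then $P[\widehat{\mathcal E}=\mathcal E]\ge1-e^{-cn}$.
\end{theorem}
See Section \ref{pf:rate} for the proof. In Example \ref{ex:kd} with fixed $\varsigma>0$, this covers interactions of fixed shape and size $\ep^\alpha$, for any $0\le\alpha<1$, next to unknown self-dynamics of order one.

\section{Proofs}\label{sec:proofs}

We lift paths to $\R^p$ when convenient. Let $z_t(\xi)$ be the flow of $(S^*(x)+\varsigma v,0)$, so that the inputs are frozen coordinates. By (A1), the first three Fr\'echet derivatives of this vector field are bounded by $C$ for the maximum norm. Gronwall's lemma then shows that the components of $z_t(\xi)$ and $\dot z_t(\xi)$ have derivatives of orders $1$ to $3$ in $(t,\xi)$ bounded by $C$, and that $\partial_\xi z_t=I+O(t)$.

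By (A3) and the chain rule for densities, the conditional density of $\xi_J$ given the other coordinates lies between $c$ and $C$. Under $\sP^j_y$, the variable $\ell_l\cdot x$ is uniform for $l\ne j$, because $x\mapsto(\ell_j\cdot x,\ell_l\cdot x)$ is a homomorphism onto $\T^2$.

\subsection{Proof of Theorem \ref{thm:gen}}\label{pf:gen}

The case $\ep=0$ is immediate. Let $\ep>0$, fix $i$, and take a deterministic $e$ with $\|e\|_{L^2(0,T)}\le1$. The vector $M_e=(\int e\,\sigma^{m,i}dw^{m,i})_m$ satisfies $\E e^{u\cdot M_e}\le e^{\ep^2|u|^2/2}$, by the exponential supermartingale inequality. Integrating over a Gaussian $u$ gives $\E\exp(|M_e|^2/4\ep^2)\le2^{n/2}$. By the inequalities of Jensen and Markov, any fixed average of variables $|M_e|^2$ exceeds $8n\ep^2$ with probability at most $e^{-n}$.

Apply this to the $e_\nu$ with weights proportional to $\nu^{-2a'}$, and to the functions $T^{-1/2}1_{[0,t]}$ with $t$ uniform. With probability at least $1-2pe^{-n}$, for all $i$,
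\[
\mathcal H_i(V^{*i})\le C\ep,\qquad\int_0^T\mu_i^2\le C\ep^2,\quad\text{where }\mu_i(t)^2=\frac1n\sum_m\Big(\int_0^t\sigma^{m,i}dw^{m,i}\Big)^2 .
\]
Put $d_i(t)^2=n^{-1}\sum_m|X^{m,i}_t-z^{m,i}_t|^2$ and $d(t)=\max_i\int_0^td_i^2$. Each drift is a $C$-Lipschitz function of at most $C$ coordinates, so $d_i(t)^2\le2\mu_i(t)^2+Cd(t)$. Integration and Gronwall's lemma give $d(T)\le C\ep^2$.

Since $\mathcal H_i(\widehat V^i)\le\mathcal H_i(V^{*i})$, the gap at $\widehat V^i$ computed with $X^m$ in place of $z^m$ is at most $2\mathcal H_i(V^{*i})$. Replacing $X^m$ by $z^m$ changes it by at most $Cd(T)^{1/2}$. \qed

\subsection{Proof of Theorem \ref{thm:id}}\label{pf:id}

Fix $i$ and an admissible $\cJ$. For $V\in\Theta_i(k,B)$ supported in $\cJ$, put
\[
g=V-V^{*i},\qquad\rho=\|g\|_{-a},\qquad H=S^i(\cdot,V)-S^i(\cdot,V^{*i}).
\]
We have $\|g\|_s\le C$ and $1/2<a\le3/4$. Sobolev embedding and interpolation give $\sup|g|\le C\|g\|_a\le C\rho^{(s-a)/(s+a)}\le C\rho^{3/5}$. By Taylor's formula, $\sup|H-G_g|\le C\rho^{6/5}$. On the event of Lemma \ref{lem:lin},
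\[
\rho\le C\,\cD_{n_2}(H)+C\rho^{6/5}.
\]
Hence $\rho\le C\,\cD_{n_2}(H)$ whenever $\rho\le\rho_0$, for a constant $\rho_0>0$.

If $\rho>\rho_0$, then (L) gives a point where $|H|\ge\rho_0/R$. The function $H$ is $C$-Lipschitz and depends only on coordinates in $J$. Along a run that starts within a small constant distance $c'$ of this point in these coordinates, $H$ keeps its sign and $|H|\ge\rho_0/2R$ for a constant time. Testing against a fixed bump shows that $\|H(z^m)\|_{T,-a'}\ge c$ for such a run. For a constant $n_0\ge n_2$, the first $n_0$ initial values are $c'$-dense in the coordinates $J$ with probability at least $0.95$. Since $\rho\le C$, we conclude that with probability at least $0.8$
\begin{equation}\label{eq:group}
\rho^2\le C\,\cD_{n_0}(H)^2\quad\text{for all $V$ supported in $\cJ$.}
\end{equation}

Split the runs into $\lfloor n/n_0\rfloor$ independent groups of size $n_0$. By Hoeffding's inequality, \eqref{eq:group} holds for at least half of the groups, except with probability $e^{-cn}$. Averaging over these groups gives \eqref{eq:main} for $V$ supported in $\cJ$. There are at most $p^C$ pairs $(i,\cJ)$, and each $V\in\Theta_i(k,B)$ is supported in an admissible set. A union bound finishes the proof. A parameter that produces the same noiseless runs has zero gap at every node, so it equals the true one. \qed

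\subsection{Proofs of Theorems \ref{thm:rate} and \ref{thm:graph}}\label{pf:rate}

Theorems \ref{thm:gen} and \ref{thm:id} give the first bound of Theorem \ref{thm:rate}. The second follows from $\|g\|_0\le\|g\|_{-a}^{s/(s+a)}\|g\|_s^{a/(s+a)}$. On the same event, $\|\widehat V^i_r\|_{-a}$ differs from $\|V^{*i}_r\|_{-a}$ by at most $C\ep\le t_\ep$. This proves Theorem \ref{thm:graph}. \qed

\subsection{Proof of Lemma \ref{lem:slow}}\label{pf:slow}

By (T) there is a constant $c_0$ such that the set $\mathcal G_j$ defined by \eqref{eq:good} with $c=c_0$ satisfies $\sP^j_y(\mathcal G_j^c)\le1/(12K)$ for all $j,y$. Put $\Lambda_l=\log\max(|b_l|,c_0)$. These functions are bounded and Lipschitz. Below, $w_l$ stands for $w_l(\ell_l\cdot x)$.

\paragraph{Near ties are rare.} There is a constant $\gamma>0$ such that, for all functions $w_l$,
\begin{equation}\label{eq:ties}
\sP^j_y\big(\mathcal G_j\cap\{|\Lambda_j+w_j-\Lambda_l-w_l|\le2\gamma\text{ for some }l\ne j\}\big)\le\frac1{12K}.
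\end{equation}
To see this, condition also on $\ell_l\cdot x$. Then $w_j-w_l$ is constant, and $\xi_J$ is uniform on a bounded number of flat pieces. On $\mathcal G_j$ the gradient of $\log|b_l/b_j|$ along these pieces has length $D_{jl}/|b_jb_l|\ge c$. Its second derivatives are bounded in a neighbourhood of $\mathcal G_j$ of constant size. Cover the pieces by boundedly many small cubes. In a cube that meets $\mathcal G_j$, one directional derivative is at least $c/2$ throughout. Fubini's theorem bounds the probability in \eqref{eq:ties} by $C\gamma$.

\paragraph{Choice of the weights.} On bounded measurable $w=(w_l)$ consider
\[
\Phi(w)=\sE\Big[\frac1K\sum_lw_l-\min_l(\Lambda_l+w_l)\Big]\ge-\max_l\sup|\Lambda_l| .
\]
This functional is continuous for the $L^1$ norm. For each $\eta>0$, some smooth $w$ therefore comes within $\eta$ of its infimum. It can be taken from a finite family that does not depend on the network. Indeed, $\Phi$ is $1$-Lipschitz in $(\Lambda_l)$ for the uniform norm. Up to relabelling the coordinates in $J$, there are finitely many configurations of links, and the $\Lambda_l$ range over a totally bounded set by the Arzel\`a--Ascoli theorem.

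Take such a $w$ with $\eta=\gamma/(24K^3)$. Define
\[
d_j=\Lambda_j+w_j-\min_l(\Lambda_l+w_l),\qquad m_j(y)=\sE^j_y\min\{1,(2-d_j/\gamma)_+\},\qquad A_j=\Big\{m_j<\frac1{2K}\Big\}.
\]
Replace $w_j$ by $w_j-\gamma1_{A_j}$. The first term of $\Phi$ drops by $\gamma|A_j|/K$. The second rises by $\sE[(\gamma-d_j)_+1_{A_j}]\le\gamma|A_j|/(2K)$. Hence $|A_j|\le2K\eta/\gamma=1/(12K^2)$.

Translating $x$ along $\ell_j$ shows that $m_j$ is $C$-Lipschitz. So there is a smooth $\chi_j:\T\to[0,1]$, with derivatives bounded by constants, that equals $1$ on $\{m_j\le1/(3K)\}$ and $0$ outside $A_j$. The final weights are $w_j-C'\chi_j$. Here $C'$ is a constant so large that $\Lambda_j+w_j-C'\le\Lambda_l+w_l-2\gamma$ everywhere, for all $j,l$.

\paragraph{Conclusion.} Fix $j,y$ and put $\lambda^3=e^{2\gamma}$. Discard $\mathcal G_j^c$, the event in \eqref{eq:ties}, and the event that $\ell_l\cdot x\in A_l$ for some $l\ne j$. Their total $\sP^j_y$-probability is at most $3/(12K)$. On what remains, the weights with $l\ne j$ have not been modified.

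If $m_j(y)\le1/(3K)$, then \eqref{eq:slow} holds there by the choice of $C'$. Otherwise $\sP^j_y(d_j\le2\gamma)\ge4/(12K)$. On this event, the absence of near ties forces $\Lambda_l+w_l>\Lambda_j+w_j+2\gamma$ for all $l\ne j$, and lowering $w_j$ preserves this. In both cases \eqref{eq:good} and \eqref{eq:slow} hold on a set of probability at least $1/(12K)$.

Choose $q_j$ points in this set one after another. At each step take a unit vector $e$ orthogonal to the previous values of $\psi_j$. By (T), the set contains a point with $|\psi_j\cdot e|\ge c$. The determinant is then at least $c^{q_j}$ in modulus. \qed

\subsection{Proof of Lemma \ref{lem:reg}}\label{pf:reg}

If $K=0$, take $g'=g$. Otherwise replace $\ell_j\cdot x$ by $\zeta_j=\int_0^{\ell_j\cdot x}e^{w_j}$, which lives on a circle $\T_j$ of length between $c$ and $C$. Along a run, $\dot\zeta_j=e^{w_j}b_j$. This change of variable alters the Sobolev norms by constant factors, so we regard $g_j$ as a function on $\T_j$. Put
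\[
\sH^\alpha=\R^{q_0}\times\prod_jH^\alpha(\T_j)^{q_j},
\]
with the pairing $\langle\cdot,\cdot\rangle$ given by Lebesgue measure. Let $P_M$ project on the frequencies $|\nu|\le M$, the factor $\R^{q_0}$ having frequency zero. For $M=1,2,4,\dots$ put $\Delta_1=P_1$ and $\Delta_M=P_M-P_{M/2}$.

\paragraph{Step 1: batches of runs.} Let $h$ be a small constant. On each $\T_j$ take a smooth partition of unity $(\chi_{j,y})$, indexed by a finite grid, with $\chi_{j,y}$ supported in $(y-h,y+h)$. For each $(j,y)$, Lemma \ref{lem:slow} gives $q_j$ points $\xi^*$ with $\zeta_j=y$. Move each of them along $\ell_j$ until $\zeta_j=y-3h\,\mathrm{sgn}\,b_j(\xi^*)$. Around the new point take a ball in the coordinates $J$, of radius a constant multiple of $h$, such that $\zeta_j$ varies by at most $h$ on the doubled ball.

For small $h$, a run starting in the doubled ball crosses $\{|\zeta_j-y|\le h\}$ before a time $t_0=Ch\le T$. Until $t_0$ its coordinates in $J$ stay within $Ch$ of $\xi^*$. These two constants do not depend on $h$. Consequently, on $[0,t_0]$,
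\begin{equation}\label{eq:exp}
|\dot\zeta_j|\ge c,\qquad|\dot\zeta_l|\ge\lambda^2|\dot\zeta_j|\quad(l\ne j).
\end{equation}

A \emph{batch} consists of one run from each ball. We form batches by scanning the runs in order, waiting for a run in the first ball, then for one in the second, and so on. The selected runs are independent, and each has the law of $\xi$ conditioned on its ball. The expected number of runs scanned for one batch is at most $C$.

Fix a batch and $f\in\sH^0$. For the runs $\varrho=1,\dots,q_j$ attached to $(j,y)$, let $t_\varrho(u)\le t_0$ be the time at which $\zeta_j=u$. The matrix $\Psi(u)$ with columns $\psi_j(z^\varrho_{t_\varrho(u)})$ has a bounded inverse for $|u-y|\le h$, if $h$ is small. Give run $\varrho$ the test function
\[
U_\varrho(t)=\big(\chi_{j,y}\Psi^{-1}f_j\big)_\varrho(\zeta_j(t))\,|\dot\zeta_j(t)|\,1_{\{t\le t_0\}} .
\]
Let $Lf$ be the family of all these functions, and write $[G,Lf]=\sum\int U_\varrho(t)G(z^\varrho_t)\,dt$, summed over the batch. Substitute $u=\zeta_j(t)$. For given $(j,y)$, the terms containing $g_j$ add up to $\int\chi_{j,y}\,f_j\cdot g_j$. Therefore
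\begin{equation}\label{eq:ident}
[G_g,Lf]=\langle g,f+Ef\rangle ,
\end{equation}
where $\langle g,Ef\rangle$ is $-g_0\cdot f_0$ plus a bounded number of integrals
\begin{equation}\label{eq:cross}
\int\mathsf a(u)\,\mathsf f(u)\,\mathsf g(\varphi(u))\,du .
\end{equation}
Here $\mathsf f$ is a component of $f_j$, and $\mathsf a$ is a $C^2$ amplitude supported in $(y-h,y+h)$. The function $\mathsf g$ is either a component of $g_0$, hence constant, or a component of $g_l$ with $l\notin\{0,j\}$. In the latter case $\varphi(u)=\zeta_l(t_\varrho(u))$ is $C^3$, and $|\varphi'|\ge\lambda^2$ by \eqref{eq:exp}. All these bounds are deterministic.

A change of variables shows that $E$ and its adjoint are bounded on $\sH^0$ and $\sH^2$. It also shows that $L$ maps $\sH^0$ boundedly to $L^2$, and $\sH^1$ to $H^1_0$. By duality and interpolation there is a constant $A\ge\max(2,\lambda)$ such that
\begin{equation}\label{eq:bdd}
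\|Ef\|_\alpha\le A\|f\|_\alpha\quad(|\alpha|\le2),\qquad\|Lf\|_{T,a'}\le C\|f\|_{a'} .
\end{equation}

\paragraph{Step 2: $E$ lowers frequencies.} For every real $M\ge1$,
\begin{equation}\label{eq:lower}
\|(1-P_{M/\lambda})EP_M\|_{0\to0}\le C/M .
\end{equation}
Indeed, the Fourier matrix entries of this operator are sums of integrals $\int\mathsf a(u)e^{\mathrm i(\nu u-\mu\varphi(u))}du$ with $|\nu|\le M$ and $|\mu|>M/\lambda$. The derivative of the phase is at least $(\lambda^2-\lambda)|\mu|$ in modulus. Two integrations by parts bound each entry by $C\mu^{-2}$. The squared Hilbert--Schmidt norm is thus at most $CM\cdot M^{-3}$.

\paragraph{Step 3: $E$ scatters.} For deterministic $f$, and deterministic $e$ in the range of $\Delta_M$,
\begin{equation}\label{eq:scatter}
\E\langle e,Ef\rangle^2\le CM^{-1}\|e\|_0^2\|f\|_0^2 .
\end{equation}
For $M=1$ this follows from \eqref{eq:bdd}. For $M\ge2$ it suffices to treat one integral \eqref{eq:cross}, with $\mathsf g=\mathsf e$ a component of $e_l$. Condition on all runs of the batch except run $\varrho$.

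Choose a unit vector $d_1$ in the span of $\ell_j,\ell_l$ and orthogonal to $\ell_j$. Choose a unit vector $d_2$ along the component that defines $D_{jl}(\xi^*)$. Both lie in $\R^J$. Let $\tau=(\tau_1,\tau_2)$ be the coordinates of the initial point along $d_1,d_2$. By the upper bound on the density, it suffices to bound the integral over $\tau$ of the square of \eqref{eq:cross}, uniformly in the other coordinates of the initial point. We may insert a smooth cutoff that equals $1$ on the ball and is supported in the doubled ball.

Both $d_1$ and $d_2$ are orthogonal to $\ell_j$, and $\partial_\xi z_t=I+O(h)$ for $t\le t_0$. Hence $\partial_\tau t_\varrho(u)=O(h)$. Also $\partial_u\varphi$ is the value of $e^{w_l-w_j}b_l/b_j$ at time $t_\varrho(u)$. It follows that
\[
\frac{\partial(\varphi,\partial_u\varphi)}{\partial(\tau_1,\tau_2)}=
\begin{pmatrix}e^{w_l}\,\ell_l\cdot d_1&0\\ \partial_{d_1}(e^{w_l-w_j}b_l/b_j)&e^{w_l-w_j}\partial_{d_2}(b_l/b_j)\end{pmatrix}(\xi^*)+O(h),
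\]
with an error constant independent of $h$. By \eqref{eq:good}, the fixed matrix and its inverse are bounded. For $u\ne u'$ consider
\[
\tau\mapsto(y_1,y_2)=\Big(\varphi(u),\ \frac{\varphi(u')-\varphi(u)}{u'-u}\Big).
\]
Its second component is an average of $\partial_u\varphi$, so its Jacobian matrix is the same fixed matrix up to $O(h)$. We take $h$ small enough that this map is a diffeomorphism from the convex section of the doubled ball onto its image. The map and its inverse are bounded in $C^3$, uniformly in $u,u'$.

Expand the square and change variables. The integral over $\tau$ becomes $\iint\mathsf f(u)\mathsf f(u')\,\mathcal K(u,u')\,du\,du'$, where
\[
\mathcal K(u,u')=\iint W_{u,u'}(y_1,y_2)\,\mathsf e(y_1)\,\mathsf e\big(y_1+(u'-u)y_2\big)\,dy_1dy_2 .
\]
The weight $W_{u,u'}$ collects the cutoff, the two amplitudes and the Jacobian. It is bounded in $C^2$ and supported in a fixed bounded set. The Cauchy--Schwarz inequality gives $|\mathcal K|\le C\|\mathsf e\|_0^2$. Moreover $\mathsf e=\tilde{\mathsf e}''$ with $\tilde{\mathsf e}$ periodic and $\|\tilde{\mathsf e}\|_0\le4M^{-2}\|\mathsf e\|_0$. Two integrations by parts in $y_2$ yield
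\[
|\mathcal K(u,u')|\le C\|\mathsf e\|_0^2\min\{1,(M|u-u'|)^{-2}\}.
\]
The right side has integral at most $C\|\mathsf e\|_0^2/M$ in each variable. Schur's test gives \eqref{eq:scatter}.

\paragraph{Step 4: one batch leaves a small exceptional subspace.} Let $L_0,E_0$ come from a first batch. For dyadic $M$, let $q=q(M)$ be the largest integer with $A^q\le M^{\delta/2}$. Put
\[
\kappa=\frac{\delta\log\lambda}{2\log A}\le\frac1{16},\qquad\text{so that}\quad M^\kappa/\lambda<\lambda^q\le M^\kappa .
\]
For $0\le\iota\le q$ let $\varepsilon_\iota=\|(1-P_{M\lambda^{-\iota}})E_0^\iota P_M\|_{0\to0}$. Then $\varepsilon_0=0$, and \eqref{eq:bdd} and \eqref{eq:lower} give $\varepsilon_{\iota+1}\le A\varepsilon_\iota+CA^\iota\lambda^\iota/M$. Hence
\begin{equation}\label{eq:leak}
\varepsilon_q\le CA^q\lambda^q/M\le CM^{-7/8}.
\end{equation}
Let $\Delta'_M$ be the orthogonal projection in $\sH^0$ on
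\[
\{f\in\operatorname{ran}\Delta_M:\ P_{M\lambda^{-q}}E_0^qf=0\},
\]
and put $\Pi_M=\Delta_M-\Delta'_M$. Then
\begin{equation}\label{eq:rank}
\operatorname{rank}\Pi_M\le\operatorname{rank}P_{M\lambda^{-q}}\le CM^{1-\kappa}.
\end{equation}
Define
\[
\Pi=\sum_M\Pi_M,\qquad Y=\sum_M\sum_{\iota<q(M)}(-E_0)^\iota\Delta'_M,\qquad Z=\sum_M(-E_0)^{q(M)}\Delta'_M .
\]
The operator $\Pi$ preserves the frequency bands, so it is bounded on each $\sH^\alpha$. By \eqref{eq:bdd},
\begin{equation}\label{eq:Y}
\|Yf\|_{a'}\le C\sum_MM^{a'+\delta/2}\|\Delta_Mf\|_0\le C\|f\|_a .
\end{equation}
The $M$th term of $Z$ has norm at most $CM^{-7/8}$ on $\sH^0$, by \eqref{eq:leak} and the definition of $\Delta'_M$. From $\sH^0$ to $\sH^2$ its norm is at most $CM^{2+1/16}$. Its norm from $\sH^0$ to $\sH^\alpha$ is therefore at most $CM^{\alpha-1/8}$ for $-3/4\le\alpha\le3/2$. For $\alpha\le0$ this follows from the first bound, and for $\alpha\ge0$ by interpolation. Thus
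\begin{equation}\label{eq:Z}
\|Zf\|_\alpha\le C\|f\|_{\alpha-1/16}\qquad(-3/4\le\alpha\le3/2).
\end{equation}
Summing the finite geometric series in each band gives, on $\sH^a$,
\begin{equation}\label{eq:dec}
1=(1+E_0)Y+\Pi+Z .
\end{equation}

\paragraph{Step 5: each further batch gains regularity.} Take $N=\lceil14/\kappa\rceil$ more batches, with operators $L_\iota,E_\iota$. Put $\mathcal S_\iota=-(\Pi+Z)E_\iota$. By \eqref{eq:ident} and \eqref{eq:dec},
\[
\langle g,f\rangle=[G_g,L_\iota f]-[G_g,L_0YE_\iota f]+\langle g,\mathcal S_\iota f\rangle .
\]
By Markov's inequality, all the batches are completed within a constant number $n_1$ of runs with probability at least $0.95$. Each $\mathcal S_\iota$ is bounded on $\sH^a$. Iterating the identity and using \eqref{eq:bdd} and \eqref{eq:Y}, we obtain on this event
\begin{equation}\label{eq:param}
|\langle g,f\rangle-\langle g,\mathcal Sf\rangle|\le C\,\cD_{n_1}(G_g)\|f\|_a,\qquad\mathcal S=\mathcal S_N\cdots\mathcal S_1 .
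\end{equation}

Let $\E_\iota$ denote expectation over batch $\iota$, given the earlier ones. Sum \eqref{eq:scatter} over an orthonormal basis of the range of $\Pi_M$ and use \eqref{eq:rank}. This gives
\[
(\E_\iota\|\Pi_ME_\iota f\|_0^2)^{1/2}\le CM^{-\kappa/2}\|f\|_0 .
\]
By \eqref{eq:bdd}, the left side is also at most $CM^{-2}\|f\|_2$ and at most $CM^2\|f\|_{-2}$. Interpolation bounds it by $CM^{-\alpha-\kappa/4}\|f\|_\alpha$ for $|\alpha|\le1$. Summing over $M$ and using \eqref{eq:Z}, we find
\[
\E_\iota\|\mathcal S_\iota f\|^2_{\alpha+\kappa/8}\le C\|f\|^2_\alpha\qquad(-3/4\le\alpha\le1).
\]
The batches are independent and $N\kappa/8\ge7/4$. Hence $\E\|\mathcal Sf\|_1^2\le C\|f\|^2_{-3/4}$ for trigonometric polynomials $f$.

Sum this over the Fourier orthonormal basis of $\sH^{-1/8}$. The expected squared Hilbert--Schmidt norm of $\mathcal S:\sH^{-1/8}\to\sH^1$ is at most $C\sum_\nu(1+|\nu|)^{-5/4}\le C$. So, with probability at least $0.95$, we have $\|\mathcal Sf\|_1\le C\|f\|_{-1/8}$ for all $f$ simultaneously. Define $g'$ by $\langle g',f\rangle=\langle g,\mathcal Sf\rangle$. Then $\|g'\|_{1/8}\le C\|g\|_{-1}\le C\|g\|_{-a}$, and \eqref{eq:param} is the required bound on $g-g'$. \qed

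\subsection{Proof of Lemma \ref{lem:lin}}\label{pf:lin}

We return to the original coordinates. Let $\cN(g)=\sum|\int g_r\varpi_r|$, summed over the normalized terms. Then $\cN(g)\le C\|g\|_{-a}$. If $g$ is $C^s$ and $\cN(g)=0$, apply (L) to $V^{*i}+tg$ and let $t\to0$. This gives $\|g\|_0\le R\|G_g\|_{L^2}$. By subtracting multiples of the $\varpi_r$ and by density,
\[
\|g\|_0^2\le C\,\sE G_g^2+C\cN(g)^2\qquad\text{for all square-integrable }g.
\]
Let $\mathcal O_\eta=\{|b_j|\ge\eta\text{ for all }j\in[K]\}$. Conditioning on $\ell_j\cdot x$ in the $j$th term of $G_g$ and using (T), we get $\sE[G_g^2;\mathcal O_{2\eta}^c]\le C\omega(2\eta)\|g\|_0^2$. For a small constant $\eta$ we may therefore replace $\sE G_g^2$ above by $\sE[G_g^2;\mathcal O_{2\eta}]$.

Choose a constant $t_1\le T$ such that the speeds vary by at most $\eta/2$ during $[0,t_1]$. We also require that, for $t\le t_1$ and fixed other coordinates, $\xi_J\mapsto z_t(\xi)_J$ is a diffeomorphism with Jacobian in $[1/2,2]$. Take a smooth probability density $\varkappa$ supported in $(0,t_1)$, and set
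\[
Q_m(g,f)=1_{\{\xi^m\in\mathcal O_\eta\}}\int\varkappa(t)\,G_g(z^m_t)\,G_f(z^m_t)\,dt .
\]
The density of $z_t(\xi)_J$ is bounded below, and $z_t(\xi)\in\mathcal O_{2\eta}$ implies $\xi\in\mathcal O_\eta$. Hence $\|f\|_0^2\le C\,\E Q_m(f,f)+C\cN(f)^2$.

Fix $M\ge1$, and let $\bar Q$ be the average of $Q_m$ over $m\le n_2$. Apply Chebyshev's inequality to the finitely many bounded entries of $Q_m$ on the range of $P_M$. For a large $n_2=n_2(M)\ge n_1$, with probability at least $0.95$,
\begin{equation}\label{eq:lln}
\|f\|_0^2\le C\bar Q(f,f)+C\cN(f)^2\qquad\text{whenever }f=P_Mf .
\end{equation}
Here and below $C$ does not depend on $M$.

If $\xi^m\in\mathcal O_\eta$, all links move with speed between $\eta/2$ and $C$ during $[0,t_1]$. Changing variables and interpolating between orders $0$ and $1$, as for \eqref{eq:bdd}, we get
\begin{equation}\label{eq:Q}
|Q_m(g,f)|\le C\|g\|_{-a}\|f\|_a,\qquad|Q_m(g,f)|\le C\|G_g(z^m)\|_{T,-a'}\|f\|_1 .
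\end{equation}

Work on the intersection of the events in Lemma \ref{lem:reg} and \eqref{eq:lln}. Let $\cN(g)=0$, and put $\rho=\|g\|_{-a}$, $\cD=\cD_{n_2}(G_g)$ and $f=P_Mg'$. Then
\[
d:=\|g-f\|_{-a}\le C\cD+CM^{-a-1/8}\rho,\qquad\cN(f)\le Cd .
\]
By \eqref{eq:Q}, $\bar Q(f,f)=\bar Q(g,f)+\bar Q(f-g,f)\le C(M\cD+M^ad)\|f\|_0$. So \eqref{eq:lln} gives $\|f\|_0\le CM\cD+CM^ad$, and
\[
\rho\le\|f\|_0+d\le CM\cD+CM^{-1/8}\rho .
\]
Choose $M$ so that the last term is at most $\rho/2$. \qed

\subsection{Proof of Lemma \ref{lem:ex}}\label{pf:ex}

Write $H=S^i(\cdot,V)-S^i(\cdot,V^{*i})$, and drop the index $i$ from the functions.

\paragraph{Condition (L).} In Example \ref{ex:kd}, the modes of $H$ in $(x_i,x_j)$ with $\nu_1\nu_2(\nu_1+\nu_2)\ne0$ come only from $\psi^{ij}$. So $|\theta^{ij}-\theta^{*ij}|\le C\|H\|_{L^2}$. After these terms are subtracted, the remaining ones are mutually orthogonal, and (L) follows. Orthogonality also gives (L) in (iii).

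In Example \ref{ex:sat}, $f-f^*$ is orthogonal to the difference of the hyperbolic tangents, which does not involve $x_i$. As $\tanh'\ge c$ on the relevant range, this difference dominates the difference of the arguments, whose terms are orthogonal.

In Example \ref{ex:win}, $\|H\|^2=\|f-f^*\|^2+\sum_j\|H_j\|^2$, where $H_j=h\otimes g^j-h^*\otimes g^{*j}$. Integrating $H_j$ against $\varpi(x_i)$ gives $\|g^j-g^{*j}\|\le\|H_j\|$. Then $\|h-h^*\|\,\|g^{*j}\|\le C\|H_j\|$, and one of the norms $\|g^{*j}\|$ is bounded below.

\paragraph{Condition (T).} Let $\varsigma>0$. Given $x$, each speed has a density bounded by $1/\varsigma$. The $v$-component of the vector defining the twist is $\varsigma(b_\ell\ell'-b_{\ell'}\ell)$. Hence $D_{\ell\ell'}\ge c\varsigma|b_\ell|$, and the speeds and twists satisfy (T) with $\omega(\eta)=C\eta/\varsigma^2$.

In (i), the sensitivities of the nonzero links are scalars bounded away from zero. In (ii), they are $h^*(x_i)$ for the argument $x_j$, and $(1,\sum_jg^{*j}(x_j))$ for the argument $x_i$. A nonconstant analytic function of a uniform variable has no atoms. It therefore falls in a short interval with uniformly small probability, which gives (T).

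In (iii), the arguments are $x_j-x_i$ and $x_l-x_i$. Node $j$ has a parent $r$ that is neither $i$, nor $l$, nor a parent of either, since at most four parents are excluded. Similarly $l$ has a parent $r'$ that is neither $i$, nor $j$, nor a parent of either. Under $\sP^\ell_y$, each of $x_r,x_{r'}$ is uniform and independent of the other coordinates. The variable $x_r$ enters $b_\ell$ only through $K_{jr}\sin(x_r-x_j)$, and $x_{r'}$ enters $b_{\ell'}$ in the same way. So each speed is at most $\eta$ in modulus with probability at most $C\sqrt\eta$. Finally, $b_{\ell'}$ does not involve $x_r$, so $D_{\ell\ell'}\ge|b_{\ell'}K_{jr}\cos(x_r-x_j)|$. \qed

\subsection{Proof of Theorem \ref{thm:low}}\label{pf:low}

By Girsanov's theorem, if a single drift is nonzero and is bounded by $t$, the Kullback--Leibler divergence from the model $S\equiv0$ is at most $nTt^2/(2\ep^2)$.

(i) Fix a nonzero smooth function $\beta$ of mean zero, supported in a half circle, with $\|\beta\|_{C^s}\le B$. Let even nodes $j$ have $S^j=0$, and let $S^{j-1}=\tau_j\beta(x_j)$ with independent fair bits $\tau_j$. If $p$ is odd, put $S^p=0$. In one run, an even node avoids the support of $\beta$ with probability at least $q=q(T)>0$, independently over nodes and runs. For $n\le c\log p$ and small $c$, some even node avoids it in all runs with probability at least $1-\exp(-\lfloor p/2\rfloor q^n)\ge2/3$. The likelihood then does not depend on the corresponding bit. So any estimator errs with conditional probability at least $1/2$.

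(ii) Consider the $p$ networks whose only nonzero term is $\theta^{i,i+1}=t$, with indices modulo $p$. For $t=c\min\{1,\ep\sqrt{\log p/n}\}$ the divergences are at most $(\log p)/10$. By Fano's inequality, the index $i$ is misidentified with probability at least $1-1/10-\log2/\log p>1/3$. An estimator with error below $t/2$ would identify it.

(iii) Let $f^1$ range over sums of $N$ disjoint bumps of width of order $1/N$ and height $\pm cN^{-s}$, with all other terms zero. The Varshamov--Gilbert lemma \cite{Tsy} gives $e^{cN}$ such functions at mutual $L^2$ distance at least $cN^{-s}$. Their divergences are at most $CnN^{-2s}/\ep^2$. Take $N$ to be a large multiple of $(n/\ep^2)^{1/(2s+1)}$ and apply Fano's inequality.

(iv) Let $W$ be a bump of radius $c/n$ and height a constant multiple of $n^{-s}$, with uniformly random centre. Under $S\equiv0$, the runs converge uniformly in probability, as $\ep\to0$, to $n$ segments of length at most $2T$. For small $c$, the probability that they meet the support of $W$ has upper limit at most $1/2$. If they do not meet it, the solutions with and without $W$, driven by the same noise, coincide. The total variation distance between the null and the mixture thus has upper limit at most $1/2$. \qed

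\end{document}
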